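\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\begin{center}
{\bf\Large Maximin Sequence Designs with Nearly $k^{3/2}$ Runs\\[4pt] for Every Large Number $k$ of Components}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}{\bf Abstract:}
Active learning for experiments with quantitative-sequence (QS) factors starts from $n$ orderings of $k$ components. These should be far apart in Hamming distance and should use all adjacent pairs about equally often. When $n>k$, the minimum distance is at most $k-1$. We prove that this bound is attained for every sufficiently large $k$ and every $k<n\le(1-5/\log k)k^{3/2}$. Equivalently, there are permutation codes of length $k$, distance $k-1$ and size $(1-o(1))k^{3/2}$, whereas the best published bound for general $k$ is $k^{1.0797}$. The construction joins affine planes of different prime orders. For $n\le k^{1.475-\varepsilon}$, a second construction attains the same distance with every adjacent-pair count within a constant, depending on $\varepsilon$, of the average. For all $k<n\le k^2-5k^{1.525}$ and $k$ large, we obtain QS-designs of distance at least $k-2$ that are asymptotically optimal under both criteria of Xiao, Wang, Mandal and Deng, for any fixed exponent in those criteria.
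\end{quote}

\section{Introduction}

The outcome of a drug combination, a chemical process or a production schedule can depend on how much of each component is used and on the order in which the components are applied. Xiao et al.\ (2022) called such inputs quantitative-sequence (QS) factors and developed an active learning method for optimizing them. Their method begins with an initial design. Its sequence part should have a large Hamming distance between any two runs, and it should be pair-balanced, meaning that each component directly precedes each other component equally often.

Xiao et al.\ proved optimality when the run size $n$ equals the number of components $k$ and $k+1$ is an odd prime. The run sizes that they recommend in general are larger, for example $4k-3$ and $2+k(k+3)/2$. For these sizes they used a stochastic search, which carries no guarantee. This raises the question of what an initial design can achieve when the experiment dictates $k$ and the budget dictates $n$.

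The distance requirement alone is an old problem. If $n>k$, two runs begin with the same component, so the minimum distance is at most $k-1$. Let $M(k,k-1)$ be the largest number of permutations of $k$ symbols with pairwise distance at least $k-1$. This quantity has been studied since Frankl and Deza (1977) and Deza and Vanstone (1978). To our knowledge, the best published lower bound valid for all large $k$ is $k^{1.0797}$ (Bereg and Dukes, 2020).

This work makes three contributions, each valid for all sufficiently large $k$. First, we prove that
\[
M(k,k-1)\ge(1-5/\log k)\,k^{3/2},
\]
which determines the maximin Hamming distance exactly up to this run size. Second, for $k<n\le k^{1.475-\varepsilon}$, we show that the maximin distance is compatible with pair balance up to a bounded additive error. Third, for $k<n\le k^2-5k^{1.525}$, we obtain designs whose distance is within one of the maximin value and whose efficiency tends to one under both criteria of Xiao et al., with the exponent in the criteria fixed. Table~\ref{tab} summarizes the designs. We do not obtain exact pair balance.

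\begin{table}[ht]
\centering
\caption{Sequence designs for $n>k$ and all large $k$. The imbalance $\Delta$ is the largest deviation of an adjacent-pair count from the average $n/k$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Run size $n$ at most & Distance & Imbalance $\Delta$ & Result\\
\midrule
$k^{1.475-\varepsilon}$ & $k-1$ (maximin) & $O_\varepsilon(1)$ & Theorem~\ref{bal}(i)\\
$(1-5/\log k)k^{3/2}$ & $k-1$ (maximin) & $O(\sqrt{(n/k)\log k}+\log k)$ & Theorem~\ref{main}\\
$k^2-5k^{1.525}$ & at least $k-2$ & $O(nk^{-1.475}+\log k)$ & Theorem~\ref{bal}(ii)\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{lr} reviews the criteria and earlier work. Section~\ref{mm} constructs the maximin designs, and Section~\ref{qs} treats pair balance and complete QS-designs. Section~\ref{dis} discusses what remains open. All proofs are in the Supplementary Materials, which form Section~\ref{sm}.

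\section{Brief Literature Review}\label{lr}

A sequence design $O$ is an $n\times k$ array whose rows are permutations of the components and whose columns are the positions. Let $h_{i,j}$ be the Hamming distance between rows $i$ and $j$, and let $d_H(O)=\min_{i\ne j}h_{i,j}$. Two rows \emph{agree} in a column if they have the same entry there. For components $a\ne b$, let $t_{a,b}$ be the number of rows in which $b$ directly follows $a$. These counts have average $n/k$, and we put
\[
\Delta(O)=\max_{a\ne b}|t_{a,b}-n/k|.
\]
A QS-design is a pair $(X,O)$ in which $X$ is a Latin hypercube, that is, an $n\times k$ array whose columns are permutations of $1,\ldots,n$. Let $d_{i,j}$ be the Euclidean distance between rows of $X$. For positive weights and an exponent $p>0$, Xiao et al.\ (2022) minimize
\begin{align*}
\nu_p&=\Big\{\rho_1\sum_{a\ne b}(t_{a,b}+1)^{-p}+\rho_2\sum_{i<j}(h_{i,j}+1)^{-p}\Big\}^{1/p},\\
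C_p&=\Big\{\sum_{i<j}(\rho_1'd_{i,j}+\rho_2'h_{i,j}+1)^{-p}\Big\}^{1/p}.
\end{align*}

For even $n=k$, the Latin squares of Williams (1949) have $d_H=k$ and $\Delta=0$. When $k+1$ is an odd prime and $n\le k(k+1)$ is a multiple of $k$, Wang, Liu and Xiao (2025) constructed designs with $\Delta=0$ and $d_H\ge k-3$. Their designs have further orthogonality and coupling properties that we do not consider.

A design with $d_H\ge k-1$ is a permutation code of distance $k-1$. It has at most $k(k-1)$ rows, and this size is attainable exactly when a projective plane of order $k$ exists; see Bierbrauer and Metsch (2013). From $s$ mutually orthogonal Latin squares of order $k$, one obtains $M(k,k-1)\ge sk$ (Colbourn, Kl{\o}ve and Ling, 2004). The results of Wilson (1974) and Beth (1983) on such squares give the exponent $1+1/14.8$, which Bereg and Dukes (2020) raised to $1.0797$.

Larger codes were known for special lengths. The partition and extension method of Bereg, Morales and Sudborough (2017) gives order $k^{3/2}$ when $k-1$ is a prime. Bereg et al.\ (2018) iterated it to obtain large codes of distance $k-2$ at lengths just above a prime power. Bereg and Dukes suggested adapting Wilson's construction to permutation codes and left this for future work. Section~\ref{mm} takes up their suggestion.

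\section{Maximin Sequence Designs}\label{mm}

\subsection{Algebraic Construction}\label{alg}

Let $u$ be an odd prime, and let $q_e$, $e\in\F_u$, be primes, with repetition allowed. Put
\[
K=\sum_e q_e,\qquad m=\min_e q_e,\qquad \delta_e=q_e-m,\qquad \delta=\max_e\delta_e,
\]
and assume that $u\le m$ and $\delta^2<m$. Take pairwise disjoint sets
\[
G_i=\{i\}\times\{0,\ldots,m-1\}\quad(i\in\F_u),\qquad D_e\ \text{ of size }\delta_e\quad(e\in\F_u).
\]
Their union has $K$ elements, and it indexes both the positions and the components. We identify $G_i\cup D_e$ with $\F_{q_e}$ by sending $(i,v)$ to $v$ and numbering $D_e$, once and for all, as $m,\ldots,q_e-1$. The design is built in three steps.

\begin{enumerate}
\item Let $\sigma\in\{2,\ldots,u-1\}$ and $e\in\F_u$. Call $c\in\F_{q_e}$ \emph{admissible} if the map $v\mapsto\sigma v+c$ sends no element of $\{m,\ldots,q_e-1\}$ into $\{m,\ldots,q_e-1\}\cup\{\sigma\}$. At least $q_e-\delta_e(\delta_e+1)=m-\delta_e^2$ values are admissible. Choose distinct admissible values $c_{\sigma,e,l}$ for $1\le l\le m-\delta^2$.
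\item For each $\sigma$, each $l$ and each $\gamma\in\F_u$, define a run $\pi_{\sigma,\gamma,l}$ as follows. For every $i\in\F_u$, put $j=\sigma i+\gamma$ and $e=i-j$, and map the positions $G_i\cup D_e$ to the components $G_j\cup D_e$ by $v\mapsto\sigma v+c_{\sigma,e,l}$.
\item If $K+1$ components are wanted, then in $\pi_{\sigma,\gamma,l}$ move the component $(\sigma^2+\gamma,\sigma)$ to a new last position, and put a new component $\infty$ in the vacated position.
\end{enumerate}

\begin{theorem}\label{prod}
Suppose that $u\le m$ and $\delta^2<m$. Steps 1--2 for $k=K$, and Steps 1--3 for $k=K+1$, give a sequence design with $u(u-2)(m-\delta^2)$ runs and $d_H\ge k-1$.
\end{theorem}

The layout in Step 2 is that of Wilson (1974), with weights as in Brouwer and van Rees (1982). Step 3 is an instance of partition and extension. The new ingredient is Step 1. Each set $D_e$ is shared by $u$ of the small planes, so lines that meet $D_e\times D_e$ could cause repeated agreements. Constructions of Latin squares avoid this by using ingredients with holes, whose existence is the main restriction. A sequence design allows us to discard these lines instead. This loses a fraction of at most $\delta^2/m$ of the runs, and it lets us combine planes of any nearby prime orders.

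\begin{example}
Take $u=29$ and $q_e\in\{29,31\}$. Theorem~\ref{prod} gives a maximin design with $27\cdot29\cdot25=19{,}575$ runs for every $841\le k\le900$. With $u=101$ and $q_e\in\{101,103\}$, it gives $969{,}903$ runs for every $10{,}201\le k\le10{,}404$, which is more than $0.91k^{3/2}$.
\end{example}

\subsection{General Numbers of Components}

To cover every large $k$, we write an odd integer as a sum of nearly equal primes, where the number of terms is also prime.

\begin{lemma}\label{primes}
For every sufficiently large odd $K$, there is a prime $u$ with
\[
(1-4/\log K)\sqrt K\le u\le(1-2/\log K)\sqrt K
\]
such that $K$ is a sum of $u$ primes, each within $3K^{1/10}$ of $K/u$.
\end{lemma}

There are many candidates for $u$, so the proof needs primes only in almost all short intervals. No unproved hypothesis on prime gaps is required. The next lemma shows that approximate pair balance can be added without changing any distance.

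\begin{lemma}\label{order}
If $k\ge3$ and $d_H(O)\ge k-1$, then the columns of $O$ can be reordered so that
\begin{equation}\label{imb}
\Delta(O)\le6\sqrt{(n/k)\log k}+16\log k+1.
\end{equation}
\end{lemma}

Together these give the main result.

\begin{theorem}\label{main}
For every sufficiently large $k$,
\[
M(k,k-1)\ge N_k:=(1-5/\log k)\,k^{3/2}.
\]
For each $k<n\le N_k$, the maximin Hamming distance of $n$-run sequence designs is exactly $k-1$, and it is attained by a design that satisfies \eqref{imb}.
\end{theorem}

\section{Nearly Optimal Initial Designs for QS-learning}\label{qs}

\subsection{Construction with Small Imbalance}\label{prol}

The bound \eqref{imb} says little for run sizes such as $n=4k-3$. We therefore give a second construction. It is based on the classical prolongation of Latin squares along transversals (D\'enes and Keedwell, 1974).

Baker, Harman and Pintz (2001) proved that $[x-x^{0.525},x]$ contains a prime for all large $x$. We can thus write
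\[
k=q+r,\qquad q\text{ prime},\qquad k^{0.525}\le r\le2k^{0.525}.
\]
Put $\mu=\lfloor q/(128r)\rfloor$, which has order $k^{0.475}$. Choose a prime $P$ with $2r<P\le4r$, and set
\[
z_i=2P\,(i\bmod 8\mu)+(i^2\bmod P),\qquad 1\le i\le r.
\]
This is a variant of the Sidon sequence of Erd\H{o}s and Tur\'an (1941).

\begin{lemma}\label{sidon}
The $z_i$ are distinct in $\F_q$. So are the differences $z_i-z_j$ with $0<|i-j|<4\mu$.
\end{lemma}

The components are the elements of $\F_q$ and new symbols $\infty_1,\ldots,\infty_r$. Let $g$ be a primitive root modulo $q$. The first $q$ columns, called \emph{old}, are labelled $0,g,g^2,\ldots,g^{q-1}=1$ in this order. They are followed by $r$ \emph{new} columns.

A line $\ell(x)=sx+c$ with $s\notin\{0,1\}$ defines a run. Its entry in old column $x$ is $\infty_i$ if $\ell(x)=x+z_i$ for some $i$, and is $\ell(x)$ otherwise. Each $\infty_i$ occurs once and displaces the component
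\begin{equation}\label{disp}
y_i(\ell)=\frac{sz_i-c}{s-1}.
\end{equation}
The $r$ displaced components go into the new columns. Let $s_1=g/(g-1)$, $s_2=-1/(g-1)$ and $\Lambda=\lceil n/(q-1)\rceil$. We proceed as follows.

\begin{enumerate}
\item Choose a set $S\subset\F_q\setminus\{0,1,s_1,s_2\}$ of size $\Lambda$. Take all lines with slope in $S$, called \emph{ordinary}. Take also the lines with slope $s_1$ or $s_2$ and intercept in $S$, called \emph{special}.
\item Discard the lines through the point $(1,1+z_1)$. Then discard ordinary lines until $n$ lines remain, exhausting one slope before starting another.
\item Fill the new columns by one of two rules.
\begin{itemize}
\item[(a)] Split $\{1,\ldots,r\}$ into intervals, called blocks, with sizes in $[\mu,2\mu)$. Assign each pair consisting of a new column and a component of $\F_q$ to one slope in $S\cup\{s_1,s_2\}$. For each line $\ell$ and block $I$, place the components $y_i(\ell)$, $i\in I$, in the columns of $I$, using only pairs assigned to the slope of $\ell$. Finally, reorder the columns within each block.
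\item[(b)] Put $y_i(\ell)$ in new column $i$.
\end{itemize}
\end{enumerate}

\begin{theorem}\label{bal}
The choices above can be made so that the following hold.

(i) Fix $0<\varepsilon<0.475$. For all sufficiently large $k$ and all $k<n\le k^{1.475-\varepsilon}$, rule (a) gives $d_H=k-1$ and $\Delta=O_\varepsilon(1)$. Moreover, all but $O(nk^{0.525})$ of the counts $t_{a,b}$ lie in $\{\Lambda-1,\Lambda\}$.

(ii) For all sufficiently large $k$ and all $k<n\le k^2-5k^{1.525}$, rule (b) gives $d_H\ge k-2$ and $\Delta=O(nk^{-1.475}+\log k)$.
\end{theorem}

\subsection{Efficiency of the Resulting QS-designs}

Adding a Latin hypercube gives designs that are nearly optimal under both criteria at once.

\begin{corollary}\label{eff}
For all sufficiently large $k$ and all $k<n\le k^2-5k^{1.525}$, there is a QS-design $(X,O)$ with $d_H(O)=k-1$ if $n\le N_k$, and $d_H(O)\ge k-2$ otherwise, such that for every fixed $p>0$,
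\[
\nu_p(O)\le(1+o(1))\min\nu_p,\qquad C_p(X,O)\le(1+o(1))\min C_p.
\]
The minima are over all QS-designs of the same size, and $o(1)\to0$ as $k\to\infty$, uniformly in $n$ and in the weights.
\end{corollary}

For large $k$, this range contains the run sizes $4k-3$, $k(k+3)/2$ and $2+k(k+3)/2$ recommended by Xiao et al.\ (2022).

\section{Discussion}\label{dis}

We have shown that the upper bound $k-1$ on the Hamming distance is attainable with nearly $k^{3/2}$ runs for every large $k$. Theorem~\ref{prod} is explicit and applies at finite sizes. The thresholds on $k$ in Theorems~\ref{main} and~\ref{bal} have not been computed, and numerical search remains the practical choice for experiments with few components. Our guarantees concern the design criteria and do not bound the number of later active learning steps.

We do not know whether the exponent $3/2$ can be improved for all $k$. The method of Section~\ref{alg} stops there: it has fewer than $\min(u,m)$ slopes, each supplying at most $um\le k$ runs. For $N_k<n\le k^2-5k^{1.525}$, the maximin distance is $k-1$ or $k-2$, and our results do not decide which. A second question is whether $d_H=k-1$ and $\Delta=0$ can hold together for all multiples $n$ of $k$ in the range of Theorem~\ref{main}.

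\section{Supplementary Materials}\label{sm}

\subsection{Proofs for Section~\ref{mm}}

\pf{Theorem~\ref{prod}}
As $i$ runs over $\F_u$, so do $j=\sigma i+\gamma$ and $e=(1-\sigma)i-\gamma$. Hence the sets $G_i\cup D_e$ in Step 2 partition the positions, and the sets $G_j\cup D_e$ partition the components. Each map $v\mapsto\sigma v+c$ is a bijection because $0<\sigma<q_e$. Thus every run is a permutation.

Suppose that a run places component $y$ at position $x$. Then $(x,y)$ alone determines the pair $(i,j)$ used in Step 2:
\begin{itemize}
\item if $x\in G_i$ and $y\in G_j$, the pair is $(i,j)$;
\item if $x\in G_i$ and $y\in D_e$, it is $(i,i-e)$;
\item if $x\in D_e$ and $y\in G_j$, it is $(j+e,j)$.
\end{itemize}
The remaining case, $x,y\in D_e$, is excluded by admissibility. Therefore $\pi_{\sigma,\gamma,l}$ and $\pi_{\sigma',\gamma',l'}$ can agree only within a pair $(i,j)$ that satisfies $j=\sigma i+\gamma=\sigma'i+\gamma'$.

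If $\sigma\ne\sigma'$, there is exactly one such pair. The two maps used there have different slopes in $\F_{q_e}$, so the runs agree exactly once. If $\sigma=\sigma'$ and $\gamma\ne\gamma'$, there is no such pair. If $(\sigma,\gamma)=(\sigma',\gamma')$ and $l\ne l'$, the two maps have equal slopes and different intercepts for every $i$. So distinct runs with the same $\sigma$ never agree. This proves the claim for $k=K$.

Now consider Step 3. The component $y=(\sigma^2+\gamma,\sigma)$ is placed by the map with $i=\sigma$. By admissibility, its position $x$ is not in $D_e$, so $x\in G_\sigma$. Two runs acquire a new agreement only if they have the same $x$, where both now hold $\infty$, or the same $y$, which both now place last. For runs with different $\sigma$, the positions $x$ lie in different sets $G_\sigma$ and the components $y$ have different second coordinates, so no agreement is added. Runs with the same $\sigma$ cannot share both $x$ and $y$, since they did not agree before. They now agree at most once. \done

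\pf{Lemma~\ref{primes}}
Put $Y=\sqrt K$, $H=Y^{1/5}$ and
\[
E(y;d)=\max_{\gcd(a,d)=1}\Bigg|\sum_{\substack{y<q\le y+H,\ q\text{ prime}\\ q\equiv a\ (\mathrm{mod}\ d)}}\log q-\frac{H}{\varphi(d)}\Bigg|.
\]
Theorem 1.2 of Koukoulopoulos (2015), with $\theta=1/5$, $\epsilon=1/100$ and $A=3$, gives unconditionally
\[
\int_Y^{2Y}\sum_{d\le Y^{1/100}}E(y;d)\,dy=O\big(HY/\log^3Y\big).
\]
Call $y$ \emph{good} if the integrand is at most $H/10$. The other points of $[Y,2Y]$ have measure $O(Y/\log^3Y)$.

Let $y\in[Y,2Y]$ be good. The primes in $(y,y+H]$ have $\sum\log q\ge0.9H$, so there are at least $H/(2\log Y)$ of them. The greatest common divisor $d$ of their differences is therefore $O(\log Y)$, and it is even. All these primes lie in one reduced class modulo $d$, so $0.9H\le H/\varphi(d)+0.1H$. Hence $\varphi(d)=1$ and $d=2$.

By the prime number theorem with its classical error term, the interval prescribed for $u$ contains $(1+o(1))Y/\log^2Y$ primes. The corresponding values $x=K/u$ are at least $2$ apart. The unit intervals $[x-3H,x-3H+1]$ are thus pairwise disjoint subsets of $[Y,2Y]$, and so are the intervals $[x+2H-1,x+2H]$. Only $O(Y/\log^3Y)$ of them can fail to contain a good point. Fix $u$ for which both intervals contain one. We obtain a prime $q_+\in[x+H,x+3H]$, and a set $\mathcal Q\subset[x-3H,x-H]$ of primes, of diameter at most $H$, whose differences have greatest common divisor $2$.

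Let $q_-=\min\mathcal Q$ and $D=q_+-q_-\le6H$. The numbers $q-q_-$, $q\in\mathcal Q$, generate the group of even residues modulo $D$. This group has order $D/2$, so each of its elements is a sum of at most $D/2$ generators. The integer $K-uq_-$ is even. Hence there are $j\le3H$ primes $q^{(1)},\ldots,q^{(j)}\in\mathcal Q$, with repetition allowed, and an integer $b$ such that
\[
K-uq_-=\sum_{i=1}^j(q^{(i)}-q_-)+bD.
\]
The left side equals $u(x-q_-)\ge uH$, while the sum lies in $[0,3H^2]$. Thus
\[
0\le b\le u(x-q_-)/D\le3u/4,
\]
and $j+b\le u$ for large $K$. The primes $q^{(i)}$, together with $b$ copies of $q_+$ and $u-j-b$ copies of $q_-$, sum to $K$. Each is within $3H=3K^{1/10}$ of $x$. \done

\pf{Lemma~\ref{order}}
For $a\ne b$, let $W_{ab}(x,x')$ count the rows with $a$ in column $x$ and $b$ in column $x'$. Since two rows agree at most once, $W_{ab}$ is a $0$--$1$ matrix, and it has $n$ ones. Let $\tau$ be a uniform random permutation of the columns, and put $T_{ab}=\sum_xW_{ab}(x,\tau(x))$. Its mean is $n/k$.

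Proposition 1.1 of Chatterjee (2007) states that, for any such sum $T$ formed from a matrix with entries in $[0,1]$,
\[
\Pr(|T-ET|\ge z)\le2\exp\{-z^2/(4ET+2z)\}.
\]
For $z=6\sqrt{(n/k)\log k}+16\log k$, this is at most $2k^{-4}$. So the probability that some $T_{ab}$ deviates by $z$ or more is below $2k^{-2}$. The permutation $\tau$ is a $k$-cycle with probability $1/k>2k^{-2}$, so some $k$-cycle has no such deviation. List the columns along this cycle. Then $t_{a,b}\in\{T_{ab}-1,T_{ab}\}$ for all $a\ne b$. \done

\pf{Theorem~\ref{main}}
Let $K$ be the odd member of $\{k-1,k\}$, and take $u$ and the primes $q_e$ from Lemma~\ref{primes}. For large $k$,
\[
m\ge K/u-3K^{1/10}\ge u,\qquad \delta^2\le36K^{1/5}<m.
\]
Theorem~\ref{prod} gives a design with $d_H\ge k-1$ and
\[
(u-2)\,u(m-\delta^2)\ge\big\{(1-4/\log K)\sqrt K-2\big\}\big\{K-O(K^{7/10})\big\}\ge N_k
\]
runs. Keep any $n$ of them and apply Lemma~\ref{order}. Distance $k$ is impossible for $n>k$. \done

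\subsection{Proofs for Section~\ref{qs}}

\pf{Lemma~\ref{sidon}}
We have $0\le z_i<16P\mu\le q/2$, so congruences modulo $q$ between the $z_i$, or between their differences, are equalities of integers. If $z_i=z_j$, then $i^2\equiv j^2\pmod P$, and $P>2r$ forces $i=j$.

Suppose that $z_i-z_j=z_{i'}-z_{j'}$, where $|i-j|$ and $|i'-j'|$ lie strictly between $0$ and $4\mu$. Compare quotients and remainders on division by $2P$ in $z_i+z_{j'}=z_{i'}+z_j$. This gives
\[
i-j\equiv i'-j'\pmod{8\mu},\qquad i^2-j^2\equiv i'^2-j'^2\pmod P.
\]
The first congruence implies $i-j=i'-j'$. This number is nonzero modulo $P$, so the second gives $i+j\equiv i'+j'\pmod P$. Since $P>2r$, we conclude that $(i,j)=(i',j')$. \done

\pf{Theorem~\ref{bal}}
In both parts, $n\le(q-1)(q-4)$ for large $k$, so $\Lambda\le q-4$ and $S$ can be chosen. Also,
\begin{equation}\label{lam}
\Lambda=n/k+O(1+r\Lambda/k).
\end{equation}
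After the lines through $(1,1+z_1)$ are discarded, each slope in $S$ has $q-1$ lines. The total is then at least $n$ and exceeds $n$ by less than $q-1+2\Lambda\le3(q-1)$. As $n\ge2\Lambda$, the surplus can be removed from ordinary lines, and this affects at most three slopes.

We use two facts. First, the entry in old column $x$ determines $\ell(x)$ and is determined by it. So in the old columns, two runs agree once if their slopes differ, and never if their slopes are equal. Second, by \eqref{disp},
\begin{equation}\label{diff}
y_i(\ell)-y_j(\ell)=\frac{s}{s-1}(z_i-z_j).
\end{equation}
With Lemma~\ref{sidon}, this gives the following property.
\begin{itemize}
\item[$(*)$] Given a slope $s$ and distinct $a,b\in\F_q$, there is at most one triple $(\ell,i,j)$ such that $\ell$ has slope $s$, $|i-j|<4\mu$, $y_i(\ell)=a$ and $y_j(\ell)=b$.
\end{itemize}

\emph{Pairs in the old columns.} Associate with each component $a$ the function $\eta_a(x)=\iota_ax+\zeta_a$, where $(\iota_a,\zeta_a)=(0,a)$ if $a\in\F_q$, and $(\iota_a,\zeta_a)=(1,z_i)$ if $a=\infty_i$. Fix $a\ne b$. For $x\ne0$, let $L(x)$ be the line through $(x,\eta_a(x))$ and $(gx,\eta_b(gx))$. It is the only line whose run can have $a$ in column $x$ and $b$ in column $gx$. If $L(x)$ is in the design, its run does have these entries unless one of them is displaced. Displacement requires $a=x+z_i$ or $b=gx+z_i$ for some $i$, and so excludes at most $2r$ values of $x$. The slope of $L(x)$ is
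\begin{equation}\label{slope}
\frac{\iota_bg-\iota_a}{g-1}+\frac{\zeta_b-\zeta_a}{(g-1)x},
\end{equation}
and its first term lies in $\{0,1,s_1,s_2\}$. There are two cases.

Suppose that $\zeta_a\ne\zeta_b$. Then \eqref{slope} is injective in $x$ and takes each value in $S$ exactly once. Thus $\Lambda$ of the lines $L(x)$ are ordinary and at most two are special. If $L(x)$ passes through $(1,1+z_1)$, then
\[
\{\eta_a(x)-1-z_1\}(gx-1)=\{\eta_b(gx)-1-z_1\}(x-1).
\]
The two sides are polynomials of degree at most two with different constant terms, so this happens for at most two values of $x$. Step 2 therefore discards at most five of the lines $L(x)$. Let $B_{ab}$ be the set of slopes of $L(x)$ at the excluded values of $x$.

Suppose that $\zeta_a=\zeta_b$. Then $\iota_a\ne\iota_b$, and all the lines $L(x)$ have the same slope $s\in\{s_1,s_2\}$. Their intercepts $\zeta_a+(\iota_a-s)x$ take each value other than $\zeta_a$ exactly once. Thus $\Lambda-1$ or $\Lambda$ of these lines are special, and Step 2 discards at most one. Let $B_{ab}$ be the set of intercepts at the excluded values of $x$.

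In both cases, $|B_{ab}|\le2r$ and $B_{ab}$ does not depend on $S$. The adjacent old columns are the pairs $(x,gx)$ with $x\ne0,1$, together with $(0,g)$. Any one pair of old columns contributes at most one to $t_{a,b}$. Hence the contribution of the old columns satisfies
\begin{equation}\label{old}
|t^{\rm old}_{a,b}-\Lambda|\le6+|S\cap B_{ab}|.
\end{equation}
If $S$ is chosen uniformly at random and $B$ is a fixed set of size at most $3r$, then for large $k$,
\begin{equation}\label{tail}
\Pr(|S\cap B|\ge J)\le\binom{3r}{J}\Big(\frac{\Lambda}{q-4}\Big)^J\le\Big(\frac{10r\Lambda}{kJ}\Big)^J.
\end{equation}

\emph{Part (i): existence and distance.} Here $r\Lambda/k=O(k^{-\varepsilon})$ and $(\Lambda+2)/\mu=O(k^{-\varepsilon})$. Put $J=\lceil4/\varepsilon\rceil$. By \eqref{tail} and a union bound, we can fix $S$ with $|S\cap B_{ab}|<J$ for all $a\ne b$.

Assign the pairs in rule (a) to the $\Lambda+2$ slopes independently and uniformly. For a line $\ell$ and a block of size $w$, the permitted placements form a random $w\times w$ bipartite graph with edge probability $\theta=1/(\Lambda+2)$. If it has no perfect matching, then by Hall's theorem there are sets of sizes $i$ and $w+1-i$ on the two sides with no edge between them, for some $1\le i\le w$. By symmetry we may count only $i\le(w+1)/2$ and double, so this has probability at most
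\[
2\sum_{i\ge1}\big(w^2e^{-\theta w/2}\big)^i.
\]
Since $\theta w$ is at least a constant times $k^\varepsilon$, this is smaller than any power of $1/k$. There are at most $nr$ graphs, so some assignment gives all of them a perfect matching. Fix it, and fill the new columns by these matchings.

Runs with different slopes do not agree in any new column, so they agree exactly once overall. Let $\ell$ and $\ell'$ have the same slope $s$ and intercepts $c\ne c'$. An agreement in a new column requires $y_i(\ell)=y_j(\ell')$ with $i,j$ in one block, that is, $s(z_i-z_j)=c-c'$. By Lemma~\ref{sidon}, this determines $(i,j)$. So these runs agree at most once, and $d_H=k-1$.

\emph{Part (i): balance.} Permute the columns of each block uniformly and independently. Fix distinct $a,b\in\F_q$. By $(*)$, at most $\Lambda+2$ runs contain $a$ and $b$ in one block or in two consecutive blocks. These runs use distinct ordered pairs of columns for $(a,b)$, because $d_H=k-1$. Such a run contributes to $t_{a,b}$ only if its second column lands directly after its first.

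Consider $J$ of these adjacency events. If they are compatible, they form disjoint directed paths on at most $2J$ columns. Reveal the locations of these columns one at a time along the paths. Each of the $J$ columns that does not start a path must land in one prescribed place, which has conditional probability at most $1/(\mu-2J)$. So the new columns contribute $J$ or more to $t_{a,b}$ with probability at most
\[
\{(\Lambda+2)/(\mu-2J)\}^J=O_\varepsilon(k^{-4}).
\]
Fix an ordering in which this happens for no pair. The junction between the old and new columns contributes at most one to each count. Now \eqref{lam} and \eqref{old} give $\Delta=O_\varepsilon(1)$.

For the last assertion of (i), recall that for distinct $a,b\in\F_q$, each slope in $S$ supplies exactly one line $L(x)$. Set aside the ordered pairs $(a,b)$ of the following kinds:
\begin{itemize}
\item the $O(rk)$ pairs that involve some $\infty_i$;
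\item the $O(nr)$ pairs that some run loses through displacement, or gains in the new columns or at the junction;
\item the $O(n)$ pairs that some run has in columns $(1,g)$ or $(0,g)$;
\item the $O(\Lambda k)$ pairs of the form $(\ell(x),\ell(gx))$, where $\ell$ is special, or is discarded and does not have the first slope from which surplus lines are removed.
\end{itemize}
The last count holds because there are $O(\Lambda)$ such lines. In all, $O(nr)$ pairs are set aside. Every other pair occurs exactly once for each of $\Lambda-1$ slopes in $S$, at most once for the remaining slope, and nowhere else.

\emph{Part (ii).} The entry $y$ in new column $i$ says that the line passes through $(y-z_i,y)$. Different values of $i$ give different points, and two lines share at most one point. So two runs agree at most once in the new columns, and $d_H\ge k-2$.

The two entries at the junction give two points of the line. These are distinct because the lines through $(1,1+z_1)$ were discarded. Hence the junction contributes at most one to each count. By $(*)$, each slope contributes at most one to $t_{a,b}$ within the new columns. By \eqref{diff}, it can contribute only if $a-b=s(z_i-z_{i+1})/(s-1)$ for some $i$. This confines $s$ to a set $B'_{ab}$ of size less than $r$, which does not depend on $S$; we take $B'_{ab}$ empty if $a$ or $b$ is not in $\F_q$. The new columns therefore contribute at most $|S\cap B'_{ab}|+2$.

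Apply \eqref{tail} to $B_{ab}\cup B'_{ab}$ with $J=\lceil30r\Lambda/k+3\log k\rceil$. The bound is at most $3^{-J}\le k^{-3}$, so some $S$ meets each of these sets in fewer than $J$ elements. By \eqref{lam} and \eqref{old}, $\Delta=O(J)=O(nk^{-1.475}+\log k)$. \done

\pf{Corollary~\ref{eff}}
Take $O$ from Theorem~\ref{bal}(i), with $\varepsilon=0.1$, if $n\le k\log^2k$. Take it from Theorem~\ref{main} if $k\log^2k<n\le N_k$, and from Theorem~\ref{bal}(ii) otherwise. Since all $h_{i,j}\ge k-2$, the Hamming sum in $\nu_p^p$ is within a factor $\{(k+1)/(k-1)\}^p$ of its minimum.

Let $f(t)=(t+1)^{-p}$. By Jensen's inequality, every design satisfies
\begin{equation}\label{jen}
\sum_{a\ne b}f(t_{a,b})\ge k(k-1)f(n/k).
\end{equation}
If $n>k\log^2k$, then $\Delta(O)=o(n/k)$ uniformly in $n$, so $O$ attains \eqref{jen} up to a factor $1+o(1)$.

If $n\le k\log^2k$, let $f_0$ be the affine function that equals $f$ at $\Lambda-1$ and $\Lambda$. By convexity, $f\ge f_0$ on the nonnegative integers. The sum $\sum f_0(t_{a,b})$ is the same for all designs, so it is a lower bound for $\sum f(t_{a,b})$. By Theorem~\ref{bal}(i), $O$ exceeds this bound by $O(nk^{0.525})=O(k^{1.525}\log^2k)$. This is negligible compared with the right side of \eqref{jen}, which is at least $k(k-1)(1+\log^2k)^{-p}$. The claim for $\nu_p$ follows.

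In every Latin hypercube, the average of $d_{i,j}^2$ is $\bar d^{\,2}=kn(n+1)/6$, so the average of $d_{i,j}$ is at most $\bar d$. Jensen's inequality gives
\[
C_p\ge\binom n2^{1/p}(\rho_1'\bar d+\rho_2'k+1)^{-1}
\]
for every QS-design. Let the columns of $X$ be independent uniform permutations. Each $d_{i,j}^2$ has mean $\bar d^{\,2}$ and is a sum of $k$ independent terms in $[0,n^2]$. By Hoeffding's inequality, it falls below $\bar d^{\,2}-n^2\sqrt{3k\log k}$ with probability at most $k^{-6}$. There are fewer than $k^4$ pairs of rows, so some $X$ has $d_{i,j}\ge(1-o(1))\bar d$ for all $i\ne j$. As all $h_{i,j}\ge k-2$, the design $(X,O)$ attains the lower bound for $C_p$ up to a factor $1+o(1)$. \done

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baker, R. C., Harman, G. and Pintz, J. (2001). The difference between consecutive primes, II. \emph{Proc. London Math. Soc.} 83, 532--562.
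\item Bereg, S. and Dukes, P. J. (2020). A lower bound on permutation codes of distance $n-1$. \emph{Des. Codes Cryptogr.} 88, 63--72.
\item Bereg, S., Mojica, L. G., Morales, L. and Sudborough, H. (2018). Constructing permutation arrays using partition and extension. arXiv:1804.08252.
\item Bereg, S., Morales, L. and Sudborough, I. H. (2017). Extending permutation arrays: improving MOLS bounds. \emph{Des. Codes Cryptogr.} 83, 661--683.
\item Beth, T. (1983). Eine Bemerkung zur Absch\"atzung der Anzahl orthogonaler lateinischer Quadrate mittels Siebverfahren. \emph{Abh. Math. Sem. Univ. Hamburg} 53, 284--288.
\item Bierbrauer, J. and Metsch, K. (2013). A bound on permutation codes. \emph{Electron. J. Combin.} 20(3), P6.
\item Brouwer, A. E. and van Rees, G. H. J. (1982). More mutually orthogonal Latin squares. \emph{Discrete Math.} 39, 263--281.
\item Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 305--321.
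\item Colbourn, C. J., Kl{\o}ve, T. and Ling, A. C. H. (2004). Permutation arrays for powerline communication and mutually orthogonal Latin squares. \emph{IEEE Trans. Inform. Theory} 50, 1289--1291.
\item D\'enes, J. and Keedwell, A. D. (1974). \emph{Latin Squares and Their Applications}. Academic Press.
\item Deza, M. and Vanstone, S. A. (1978). Bounds for permutation arrays. \emph{J. Statist. Plann. Inference} 2, 197--209.
\item Erd\H{o}s, P. and Tur\'an, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.} 16, 212--215.
\item Frankl, P. and Deza, M. (1977). On the maximum number of permutations with given maximal or minimal distance. \emph{J. Combin. Theory Ser. A} 22, 352--360.
\item Koukoulopoulos, D. (2015). Primes in short arithmetic progressions. \emph{Int. J. Number Theory} 11, 1499--1521. arXiv:1405.6592.
\item Wang, Y., Liu, S. and Xiao, Q. (2025). Optimal design of experiments with quantitative-sequence factors. arXiv:2502.03241.
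\item Williams, E. J. (1949). Experimental designs balanced for the estimation of residual effects of treatments. \emph{Austral. J. Sci. Res. Ser. A} 2, 149--168.
\item Wilson, R. M. (1974). Concerning the number of mutually orthogonal Latin squares. \emph{Discrete Math.} 9, 181--198.
\item Xiao, Q., Wang, Y., Mandal, A. and Deng, X. (2022). Modeling and active learning for experiments with quantitative-sequence factors. arXiv:2209.02644.
\end{list}}

\end{document}
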